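\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\pl}{\underline{p}}
\newcommand{\ph}{\overline{p}}

\title{A Note on Direct and Partitional Segmentations\\ of Markets with Finite Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuwahara (2026) showed that, with finitely many valuations, direct segmentations achieve the entire surplus triangle of Bergemann et al.\ (2015) unless every valuation is an optimal uniform price. This note treats every distribution of positive valuations with finite mean, allowing infinitely many segments. Direct segmentations achieve the entire triangle if and only if the set $P$ of optimal uniform prices has mass less than one or is an interval. We then remove the randomness that remains in the assignment of consumers to segments. For an atomless distribution, partitions of the valuations achieve every point of the triangle if and only if $P$ has mass zero. In both results we identify the missing points when the condition fails. Finitely many segments suffice for every achievable point at which consumer surplus is positive and total surplus is below its maximum.
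\end{abstract}

\section{Introduction}
Bergemann et al.\ (2015) show that the pairs of consumer and producer surplus arising from market segmentation form a triangle. Their argument lets the monopolist randomize over prices. Kuwahara (2026) observes that this randomization cannot always be removed by passing to a direct segmentation, in which distinct markets receive distinct deterministic prices. For finitely many valuations, he proves that direct segmentations still fill the triangle, except when every valuation is an optimal uniform price. Two questions remain. The proof rests on the geometry of a polytope of markets, so it does not cover general distributions. Moreover, a direct segmentation may still send consumers with the same valuation to different prices by lottery.

This note addresses both questions for distributions of positive valuations with finite mean. The finite criterion does not carry over unchanged (Section~\ref{sec:finite}), and lotteries can be indispensable even without atoms (Section~\ref{sec:partition}). What matters is the mass of the set $P$ of optimal uniform prices (Section~\ref{sec:triangle}). If this mass is less than one, direct segmentations fill the triangle. If it is zero and there are no atoms, so do partitions of the valuations. When the relevant mass condition fails, the missing pairs are exactly those on the base of the triangle that no uniform price generates.

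The closest result on partitions is Lemma~2 of Ali et al.\ (2026). In a general sender--receiver model with a positive density on a compact type space, they approximate every achievable pair by a finite partition. For monopoly pricing, we determine which pairs are achieved exactly. The purification theorem of Dvoretzky et al.\ (1951) does not settle this: it preserves finitely many integrals, whereas a segment has one incentive constraint for each alternative price.

Several ingredients come from earlier work. Bergemann et al.\ (2015) already extend the triangle to a continuum of valuations and describe segmentations for its corners. Our efficient construction modifies their idea of pooling the lowest valuation with a proportional share of all higher ones. From Kuwahara (2026) we take the averaging argument in Lemma~\ref{lem:tie}, the identification of a segment by its optimal prices, and the two-segment argument extended in Lemma~\ref{lem:two}. Perturbing segments to break ties before partitioning them is also a step in Ali et al.\ (2026).

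\section{Model}\label{sec:model}
A monopolist with zero marginal cost faces a unit mass of consumers with unit demand. A \emph{market} is a Borel probability measure on $(0,\infty)$ with finite mean, and $X$ is the set of markets. For a finite measure $y$ on $(0,\infty)$, write $|y|$ for its mass and $y|_E$ for its restriction to $E$. Its demand and revenue at a price $q\geq0$ are
\[
D_y(q)\triangleq y([q,\infty)),\qquad R_y(q)\triangleq qD_y(q).
\]
Suppose that $y\neq0$ has a finite first moment. Then $R_y$ is left-continuous and upper semicontinuous, and it tends to zero at $0$ and at $\infty$. Hence the set of \emph{optimal prices} $P(y)\triangleq\arg\max R_y$ is a nonempty compact subset of the support of $y$.

Fix an \emph{aggregate market} $x^*\in X$, and write $D$, $R$, $P$ for $D_{x^*}$, $R_{x^*}$, $P(x^*)$. Let $A$ be the set of atoms of $x^*$, and put
\[
\pl\triangleq\min P,\qquad \ph\triangleq\max P,\qquad \pi^*\triangleq\max R,\qquad w^*\triangleq\int v\,dx^*.
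\]

A \emph{segmentation} is a probability measure $\sigma$ on $X$ with $\int x\,\sigma(dx)=x^*$. It is \emph{finite} if its support is finite. A \emph{pricing rule} $\phi$ assigns a price distribution to each market in a measurable way. It is \emph{optimal} if $\phi(x)$ is concentrated on $P(x)$ for $\sigma$-almost every $x$. Draw $x$ from $\sigma$, and then draw $v$ from $x$ and $p$ from $\phi(x)$ independently. The law of $(v,p)$ is the \emph{outcome}, and consumer and producer surplus are
\[
u=\mathbb E\,(v-p)^+,\qquad \pi=\mathbb E\,[\,p\,\mathbf 1\{v\geq p\}\,].
\]

A \emph{direct segmentation} is a segmentation together with an optimal pricing rule that is deterministic and one-to-one on a set of $\sigma$-measure one. If $x^*$ is supported on $K$ valuations, there are then at most $K$ segments, and this is the original definition studied by Kuwahara (2026).

The surplus triangle, its base, and the pairs generated by optimal uniform prices are
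\[
T\triangleq\{(u,\pi):u\geq0,\ \pi\geq\pi^*,\ u+\pi\leq w^*\},\qquad
B\triangleq\{(u,\pi)\in T:\pi=\pi^*\},
\]
\[
U\triangleq\Big\{\Big(\int(v-p)^+\,dx^*,\ \pi^*\Big):p\in P\Big\}\subset B.
\]
Optimal pricing always yields a pair in $T$, since the monopolist could charge $\pl$ in every segment.

\section{Theorem 2 of Kuwahara (2026)}\label{sec:finite}
In this notation, the result for finitely many valuations reads as follows.

\begin{thm}[Theorem 2 and Proposition 1 of Kuwahara (2026)]\label{thm:K}
Suppose that the support of $x^*$ is finite and has at least two points. The set of pairs achieved by direct segmentations is $T$ if $x^*(P)<1$. Otherwise it is $(T\setminus B)\cup U$, a proper subset of $T$.
\end{thm}

Without finiteness, $x^*(P)=1$ need not cause any part of the base to be lost.

\medskip\noindent
\textbf{Example 1:} Let $D(q)=1/q$ on $[1,2]$ and $D(q)=0$ for $q>2$. Then $P=[1,2]$, $x^*(P)=1$, $\pi^*=1$, and $w^*=1+\log2$. The uniform price $p\in P$ gives $u=\log(2/p)$, so $U=B$.

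Now move the atom at $2$ to $4$. We still have $x^*(P)=1$, with $P=[1,2]\cup\{4\}$. This time $U$ omits the pairs $(u,1)$ with $0<u<1/2$, and Theorem~\ref{thm:direct} below shows that no direct segmentation achieves them.

\section{Partitional Segmentations}\label{sec:partition}
An outcome \emph{splits} the valuation $v$ if the conditional law of the price given $v$ is not a point mass. It \emph{splits only $E$} if there is a Borel function $f$ such that $p=f(v)$ almost surely on the event $\{v\notin E\}$. A direct segmentation is \emph{partitional} if this holds with $E=\emptyset$. Its segments are then carried by the disjoint sets $f^{-1}(p)$, so neither the prices nor the assignment of consumers involve a lottery.

A finite set of valuations has only finitely many partitions, so in general atoms must be split. The absence of atoms, however, is not enough.

\medskip\noindent
\textbf{Example 2:} Let $D(q)=1/q$ on $[1,2]$ and $D(q)=(4-q)/4$ on $[2,4]$. This market has a continuous positive density on $[1,4]$. Here $P=[1,2]$, $x^*(P)=1/2$, and $\pi^*=1$, and every optimal uniform price gives $u\geq1/2$. By the results below, the pairs $(u,1)$ with $0\leq u<1/2$ are achieved by direct segmentations, but only by splitting almost every valuation in $[1,2]$.

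\section{Surplus Triangle}\label{sec:triangle}
Our first theorem removes the finiteness assumption from Theorem~\ref{thm:K}.

\begin{thm}\label{thm:direct}
Let $x^*\in X$. The set of pairs achieved by direct segmentations is $T$ if $x^*(P)<1$, and is $(T\setminus B)\cup U$ if $x^*(P)=1$. It equals $T$ if and only if $x^*(P)<1$ or $P$ is an interval.
\end{thm}

The second gives the corresponding characterization for partitions.

\begin{thm}\label{thm:partition}
Let $x^*\in X$ be atomless. The set of pairs achieved by partitional segmentations is $T$ if $x^*(P)=0$. Otherwise it is $(T\setminus B)\cup U$, a proper subset of $T$.
\end{thm}

For instance, in any atomless market with a unique optimal uniform price, a partition achieves the consumer-optimal pair $(w^*-\pi^*,\pi^*)$. Both theorems follow from the next two propositions, which allow atoms. The first describes the obstructions.

\begin{prop}\label{prop:obstruct}
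Suppose that a segmentation $\sigma$ and an optimal pricing rule achieve $(u,\pi)\in B$.
\begin{enumerate}
\item If $x^*(P)=1$, then $\sigma$ is the point mass at $x^*$.
\item If $(u,\pi)\notin U$, then $x^*$-almost every valuation in $P\setminus A$ is split.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:construct}
For each $x^*\in X$ there is a deterministic optimal pricing rule $\phi^*$ with the following property. Let $(u,\pi)\in T\setminus U$, and suppose that $\pi>\pi^*$ or $x^*(P)<1$. Put $Z=\emptyset$ if $\pi>\pi^*$, and $Z=P$ if $\pi=\pi^*$. Then $(u,\pi)$ is achieved by a direct segmentation with pricing rule $\phi^*$ such that
\begin{enumerate}
\item $P(x)=\{\phi^*(x)\}\cup Z$ for almost every segment $x$, and
\item the outcome splits only $A\cup Z$.
\end{enumerate}
\end{prop}

Thus one pricing rule, fixed before the target is chosen, serves all these pairs. Above the base, optimal prices are unique and only atoms are split. For a pair in $B\setminus U$ with $x^*(P)<1$, the smallest possible mass of split valuations outside $A$ is exactly $x^*(P\setminus A)$.

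Infinitely many segments can be needed only on the other two sides of the triangle.

\begin{prop}\label{prop:finite}
In Proposition~\ref{prop:construct}, suppose also that $u>0$ and $u+\pi<w^*$. Then the segmentation can be taken finite. If in addition $x^*(A\cup Z)=0$, it can be chosen so that the supports of distinct segments intersect in $x^*$-null sets.
\end{prop}

Neither inequality can be dropped in general. If $x^*$ is uniform on $(0,1)$, every finite direct segmentation leaves some buyers a positive surplus and excludes the consumers below its lowest price.

The condition on supports is the one that Ali et al.\ (2026) use to define a partitional segmentation. For monopoly pricing with a positive density on a compact interval, their Lemma~1 states that any pair achieved by a finite segmentation of this kind is an equilibrium payoff of their disclosure game. In that setting, therefore, every interior point of $T$ is exactly an equilibrium payoff. If $x^*(P)=0$, so is every point of $B$ other than its endpoints.

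All proofs are in the appendix.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:obstruct}}

\begin{lem}\label{lem:tie}
If a segmentation $\sigma$ with optimal pricing gives $\pi=\pi^*$, then $P\subset P(x)$ for $\sigma$-almost every $x$.
\end{lem}
\begin{proof}
For $q\in P$ we have $\int R_x(q)\,\sigma(dx)=\pi^*=\int\max R_x\,\sigma(dx)$, so $q\in P(x)$ almost surely. Apply this to a countable dense subset of $P$, and recall that $P(x)$ is closed.
\end{proof}

Put $m(x)\triangleq\max R_x/\pi^*>0$. By Lemma~\ref{lem:tie}, $D_x=m(x)D$ on $P$ for almost every $x$. For $v\geq\pl$, let $\rho(v)$ be the largest point of $P$ not exceeding $v$. Since $\{\rho\geq q\}=[q,\infty)$ for $q\in P$, the restrictions of $x$ and $m(x)x^*$ to $[\pl,\infty)$ have the same image under $\rho$.

Suppose that $x^*(P)=1$. Then $x(P)=1$ almost surely. As $\rho$ is the identity on $P$, we get $x=m(x)x^*$, and hence $x=x^*$. This proves part~1.

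For part~2, let $N$ be the set of $q\in P$ such that $(q,q+\delta)\cap P=\emptyset$ for some $\delta>0$. It is countable, so $x^*(N\setminus A)=0$. Every Borel set $E\subset P\setminus N$ satisfies $\rho^{-1}(E)=E$, and thus $x(E)=m(x)x^*(E)$. Consequently,
\[
\Pr(v\in E,\ p\in F)=x^*(E)\,\kappa(F),\qquad
\kappa(F)\triangleq\int m(x)\,\phi(x)(F)\,\sigma(dx).
\]
So $\kappa$ is the conditional law of the price for almost every $v\in P\setminus N$. Since $m>0$, it has the same null sets as the unconditional law of the price. If $\kappa$ were a point mass, the price would be almost surely constant, and $(u,\pi)$ would lie in $U$. \qed

\subsection{Proof of Proposition \ref{prop:construct}}
We first define the pricing rule. Exactly one of the following cases occurs, and in each we specify a set $L\subset X$.
\begin{description}
\item[Case 1:] $x^*((\ph,\infty))>0$. Fix $q_0>\ph$ with $D(q_0)>0$, and let $L\triangleq\{x:D_x(q_0)>0\}$.
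\item[Case 2:] $x^*((\ph,\infty))=0$ and $D(\pl)<1$. Let $L\triangleq\{x:D_x(\pl)>D(\pl)\}$.
\item[Case 3:] $x^*([\pl,\ph])=1$. Let $L\triangleq\{x:\int v\,dx>w^*\}$.
\end{description}
Both $L$ and $X\setminus L$ are convex. Set
\[
\phi^*(x)\triangleq
\begin{cases}
\min P(x)&\text{if }\min P(x)<\pl,\text{ or if }P(x)\subset[\pl,\ph]\text{ and }x\in L,\\
\max P(x)&\text{otherwise.}
\end{cases}
\]
This rule is measurable, because left-continuity allows the supremum of $R_x$ over an interval to be taken over a fixed countable set.

For $Z\in\{\emptyset,P\}$, call a nonzero measure $y$ \emph{$Z$-adapted to $p$} if
\[
P(y)=\{p\}\cup Z\quad\text{and}\quad\phi^*(y/|y|)=p.
\]
The second condition follows from the first if $Z=\emptyset$ or $p\notin[\pl,\ph]$. We have $P(y+y')=P(y)\cap P(y')$ whenever this intersection is nonempty. Together with the convexity of $L$ and $X\setminus L$, this shows that a sum of two measures that are $Z$-adapted to $p$ is again $Z$-adapted to $p$.

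Suppose that a law of $(v,p)$ has first marginal $x^*$, and that the conditional law $x^p$ of $v$ given $p$ is almost surely $Z$-adapted to $p$. Then $\phi^*(x^p)=p$, so the law of $x^p$ is a direct segmentation under $\phi^*$ with the given outcome. It therefore suffices to construct such laws.

The main tool is a division of the valuations into intervals within which consumers can be exchanged without creating a new optimal price.

\begin{lem}\label{lem:cells}
Let $Z\subset(0,\infty)$ be compact, possibly empty. Let $y_1,\dots,y_J$ be finite measures and $r_1,\dots,r_J$ positive numbers with $R_{y_j}<r_j$ outside $Z$. Then $(0,\infty)\setminus Z$ is a countable disjoint union of bounded intervals $[a,b)\setminus\{0\}$, called cells, such that
\[
bD_{y_j}(a)<r_j\quad\text{for all }j.
\]
The cells below $z\triangleq\inf Z$ have the form $I_k=[c_{k-1},c_k)\setminus\{0\}$, where $0=c_0<c_1<\cdots$ and $c_k\to z$. Here $\inf\emptyset=\infty$.
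\end{lem}
\begin{proof}
Each $D_{y_j}$ is bounded, nonincreasing, and left-continuous. Hence every point of $[0,\infty)\setminus Z$ has a neighborhood in which all $a\leq b$ satisfy the inequalities. Write each component of $[0,\infty)\setminus Z$ as a union of consecutive compact intervals, starting from $0$ in the first component. By compactness, each of these can be cut into finitely many intervals that lie in such neighborhoods. Remove the right endpoints and the point $0$.
\end{proof}

For the rest of this subsection, put $r\triangleq\pi$, so that $Z=\{q:R(q)=r\}$. Fix cells for the single measure $x^*$ and the bound $r$. Subdividing a cell preserves its inequality, so in Case~1 we may assume that $q_0$ is an endpoint of a cell.

Write $y\sim y'$ if $y|_Z=y'|_Z$ and $y(I)=y'(I)$ for every cell $I$. Such measures have the same demand at endpoints of cells and on $Z$. Let $c$ be an endpoint of a cell or a point of $Z$, and let $y\sim x^*|_{[c,\infty)}$. For $q\geq c$ in a cell with endpoints $a<b$, we have $R_y(q)\leq bD(a)$. Hence, for all $q\geq c$,
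\begin{equation}\label{eq:slack}
R_y(q)=r\ \text{ if }q\in Z,\qquad R_y(q)<r\ \text{ if }q\notin Z.
\end{equation}

Define $h=0$ on $[z,\infty)$ and
\begin{equation}\label{eq:h}
h(v)\triangleq\frac{1}{r/v-D(c_k)}\quad\text{for }v\in I_k.
\end{equation}
Since $r/c_k-D(c_k)>D(c_{k-1})-D(c_k)=x^*(I_k)$, the function $h$ is positive and bounded on $I_k$, and
\begin{equation}\label{eq:hbound}
x^*(I_k)\,\sup_{I_k}h<1.
\end{equation}

We use the theorem of Lyapunov (1940) that an atomless finite-dimensional vector measure has convex range. It has the following consequence. Given a finite measure $y$, finitely many integrable functions, and $\beta\in[0,1]$, we can write $y=y'+y''$ so that $y'$ carries the fraction $\beta$ of each integral, and $y'$ and $y''$ are mutually singular outside the atoms of $y$. To see this, divide the atoms proportionally and apply the theorem to the atomless part.

Call a market $y\ll x^*$ a \emph{copy} if $y\sim x^*$ and, on every cell, $v$ and $h$ have the same integrals under $y$ as under $x^*$. For $\beta\in(0,1)$, apply Lyapunov's theorem in each cell and divide $x^*|_Z$ proportionally. This gives copies $y$ and $y'$ with
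\begin{equation}\label{eq:copies}
x^*=\beta y+(1-\beta)y',\qquad y\text{ and }y'\text{ mutually singular outside }A\cup Z.
\end{equation}

\begin{lem}\label{lem:reassign}
Let $H$ be a finite measure on prices and $(n_p)$ a measurable family of finite measures. Suppose that $n\triangleq\int n_p\,H(dp)$ is finite and $n\ll x^*$. Then there is a measurable family $(n'_p)$ such that $n'_p\sim n_p$ for $H$-almost every $p$, $\int n'_p\,H(dp)=n$, and $n'_p(dv)H(dp)$ splits only $A\cup Z$.
\end{lem}
\begin{proof}
Take a cell $I$ with $n(I)>0$. The measures $n|_I$ and $n_p(I)H(dp)$ have equal mass, so we may couple them by matching quantiles. A valuation that is not an atom determines its quantile, and hence its price. Disintegrate the coupling as $\lambda^I_p(dv)\,n_p(I)H(dp)$, where $\lambda^I_p$ is a probability measure on $I$. Then $n'_p\triangleq n_p|_Z+\sum_I n_p(I)\lambda^I_p$ has the required properties.
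\end{proof}

We now construct two outcomes on a copy. In the first, every consumer buys.

\begin{lem}\label{lem:efficient}
There is a number $\Pi\leq r$, equal to $\pi^*$ if $r=\pi^*$, such that every copy $y$ is the first marginal of a law of $(v,p)$ with the following properties. Almost surely $p\leq v$, $p\leq z$, and $P(x^p)=\{p\}\cup Z$. Producer surplus is $\Pi$, and only $A\cup Z$ is split. If the price $z$ has positive probability, then $D(z)\,x^z\sim x^*|_{[z,\infty)}$.
\end{lem}
\begin{proof}
Let $\eta_k\triangleq\int_{I_k}h\,dx^*$, which is less than one by \eqref{eq:hbound}. Put $g_1=1$, $g_{k+1}=(1-\eta_k)g_k$, and $g_\infty=\lim g_k$. By Lyapunov's theorem, $y|_{I_k}=e_k+\nu_k$, where the two terms are mutually singular outside $A$ and
\[
|e_k|=g_kx^*(I_k),\qquad \int h\,de_k=g_k\eta_k=g_k-g_{k+1}.
\]
The consumers in $e\triangleq\sum_ke_k$ will pay their own valuations. Define
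\[
H(dp)\triangleq h(p)\,e(dp)+g_\infty\delta_z(dp),
\]
omitting the last term if $Z=\emptyset$. Then $H(I_1\cup\dots\cup I_{j-1})=1-g_j$, and $|H|=1$ if $Z\neq\emptyset$.

For $p\in I_k$ with $H(I_k)>0$, we have $g_j<1$ for all $j>k$, and we set
\[
n_p\triangleq\sum_{j>k}\frac{\nu_j}{1-g_j}+y|_{[z,\infty)}\ \sim\ x^*|_{[c_k,\infty)}.
\]
If $Z\neq\emptyset$, set also $n_z\triangleq y|_{[z,\infty)}$. Since $\nu_j=0$ whenever $g_j=1$, we have $\int n_p\,H(dp)=y-e$. Take $(n'_p)$ from Lemma~\ref{lem:reassign}, and let
\[
y_p\triangleq\frac{\delta_p}{h(p)}+n'_p\quad(p<z),\qquad y_z\triangleq n'_z.
\]
The law $y_p(dv)H(dp)$ has first marginal $y$ and satisfies $p\leq v$. It splits only $A\cup Z$, because $e$ and $y-e$ are mutually singular outside $A$.

Let $p\in I_k$. By \eqref{eq:h}, $|y_p|=r/p$. So the price $p$ earns $r$ in $y_p$, and lower prices earn less. A price $q\in(p,c_k)$ earns $qD(c_k)\leq c_kD(c_{k-1})<r$. Prices $q\geq c_k$ are covered by \eqref{eq:slack}. Thus $P(y_p)=\{p\}\cup Z$. Likewise $P(y_z)=Z$, with revenue $r$. Producer surplus is therefore $\Pi\triangleq r|H|$, which does not depend on the copy.
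\end{proof}

In the second outcome, the highest valuations buy and pay their valuations. The next lemma distributes the remaining consumers, starting from the top, to the segments whose demand is currently lowest.

\begin{lem}\label{lem:fill}
Let $n$ be a finite measure on $(0,t]$, $H$ a probability measure on a space of indices $i$, and $\ell$ a positive $H$-integrable function. There is a measurable family $(n_i)$ of finite measures on $(0,t]$ such that $\int n_i\,H(di)=n$ and
\[
\ell_i+D_{n_i}(q)\leq\max\Big\{\ell_i,\ \int\ell\,dH+D_n(q)\Big\}\quad\text{for all }q\geq0.
\]
\end{lem}
\begin{proof}
Let $\lambda_0$ be the essential infimum of $\ell$, and let $\Psi(\lambda)\triangleq\int(\lambda-\ell)^+dH$. This is a continuous increasing bijection from $[\lambda_0,\infty)$ onto $[0,\infty)$. Put $\Lambda(q)\triangleq\Psi^{-1}(D_n(q))$. If $\ell_i\geq\lambda_0$, the function $(\Lambda-\ell_i)^+$ is nonincreasing, left-continuous, continuous at $0$, and zero beyond $t$. It is therefore the demand of a finite measure $n_i$ on $(0,t]$. For the remaining null set of indices, put $n_i=0$. Then $\int D_{n_i}(q)\,H(di)=\Psi(\Lambda(q))=D_n(q)$. Finally, $\Psi(\lambda)\geq\lambda-\int\ell\,dH$ gives $\Lambda(q)\leq\int\ell\,dH+D_n(q)$.
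\end{proof}

\begin{lem}\label{lem:zero}
Let $s\in[r,w^*]$, with $s=\pi^*$ if $r=\pi^*$. Every copy $y$ is the first marginal of a law of $(v,p)$ with the following properties. Almost surely $p\geq v$ and $P(x^p)=\{p\}\cup Z$. Producer surplus is $s$, and only $A\cup Z$ is split. If $r=\pi^*$, then $p\geq\ph$ almost surely.
\end{lem}
\begin{proof}
The mean of $y$ is $w^*\geq s$, so there is a largest $t\geq0$ with $\int_{[t,\infty)}v\,dy\geq s$. If $r=\pi^*$, then $t\geq\ph$, because $R_y(\ph)=\pi^*$. Dividing the atom at $t$ if necessary, write $y=e+n$, where $e$ is carried by $[t,\infty)$, $n$ is carried by $(0,t]$, and $\int v\,de=s$.

Apply Lemma~\ref{lem:fill} with $H(dp)\triangleq(p/s)\,e(dp)$ and $\ell_p\triangleq s/p$, noting that $\int\ell\,dH=|e|$. Apply Lemma~\ref{lem:reassign} to the resulting family, and put
\[
y_p\triangleq(s/p)\,\delta_p+n'_p.
\]
The law $y_p(dv)H(dp)$ has first marginal $y$ and splits only $A\cup Z$. Almost every $n'_p$ is carried by $(0,t]$, so $p\geq v$.

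Clearly $R_{y_p}(p)\geq s$. A price $q\in(t,p]$ earns $sq/p$, and a price above $p$ earns nothing. If $q\leq t$ lies in a cell with endpoints $a<b$, then
\[
D_{y_p}(q)\leq s/p+D_{n_p}(a)\leq\max\{s/p,\ D_y(a)\}=\max\{s/p,\ D(a)\}.
\]
So $R_{y_p}(q)\leq\max\{sq/p,\ bD(a)\}$, where $bD(a)<s$. If $q\leq t$ lies in $Z$, the same argument with $q$ in place of $a$ gives $R_{y_p}(q)\leq s$. Hence the maximal revenue is $s$, and $p\in P(y_p)\subset\{p\}\cup Z$. Producer surplus is $s|H|=s$. If $Z=P$, then $P(y)=P$ by \eqref{eq:slack}, and Lemma~\ref{lem:tie} applied to the market $y$ gives $Z\subset P(y_p)$ almost surely.
\end{proof}

In Case~3, the base requires a separate argument.

\begin{lem}\label{lem:two}
Suppose that Case~3 holds, $x^*(P)<1$, and $(u,\pi)\in B\setminus U$. Then the conclusion of Proposition~\ref{prop:construct} holds with two segments.
\end{lem}
\begin{proof}
Here $\pl<\ph$ and $\pi^*=\pl$. The uniform prices $\pl$ and $\ph$ generate the endpoints of $B$, so $0<u<w^*-\pi^*$. We construct measures $0\leq y_\beta\leq x^*$ of mass $\beta\in[0,1]$ such that $\int v\,dy_\beta$ is continuous in $\beta$ and, for $0<\beta<1$,
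\[
P(y_\beta)=P(x^*-y_\beta)=P,\qquad \int v\,dy_\beta>\beta w^*,
\]
with $y_\beta$ and $x^*-y_\beta$ mutually singular outside $A\cup P$. Then $\phi^*$ charges $\pl$ to the first segment and $\ph$ to the second. Producer surplus is $\pi^*$. Consumer surplus is $\int v\,dy_\beta-\beta\pi^*$, which runs continuously from $0$ to $w^*-\pi^*$ and so equals $u$ for some $\beta\in(0,1)$.

Suppose first that $x^*|_I$ is not a multiple of a point mass for some cell $I$. Let $y_\beta$ consist of $\beta x^*|_P$ and the top fraction $\beta$ of each cell. The optimal prices are as required by \eqref{eq:slack}, and the cell $I$ makes the inequality strict. Continuity holds because $y_\beta$ increases with $\beta$, has mass $\beta$, and is dominated by $x^*$.

Otherwise $x^*$ is purely atomic outside $P$, so the singularity requirement is vacuous. Choose an atom $c\notin P$, and let $a$ be the largest point of $P$ below $c$. Since $R(a)>R(c)$, we have $x^*([a,c))>0$, so there is an atom $c'\in[a,c)$. Choose $c'>a$ if possible. Then $\sup_{(c',c]}R<\pi^*$. Indeed, if $c'>a$ this follows from upper semicontinuity on $[c',c]$, and otherwise $D$ is constant on $(a,c]$. Put
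\[
y_\beta\triangleq\beta x^*+\varepsilon\beta(1-\beta)(\delta_c-\delta_{c'}).
\]
After normalization, the revenues of $y_\beta$ and $x^*-y_\beta$ agree with $R$ outside $(c',c]$ and differ from it by at most $\varepsilon c$ inside. So all requirements hold for small $\varepsilon>0$.
\end{proof}

It remains to treat $\pi>\pi^*$ in all cases, and $\pi=\pi^*$ in Cases~1 and~2. Take $\Pi\leq\pi$ from Lemma~\ref{lem:efficient}. Set $\beta\triangleq u/(w^*-\Pi)$, with $\beta=0$ if $u=0$. Then $\beta\in[0,1]$, since $u\leq w^*-\pi$. There is $s\in[\pi,w^*]$ with
\[
\beta\Pi+(1-\beta)s=\pi,
\]
because the left side is at most $\pi$ at $s=\pi$ and equals $w^*-u\geq\pi$ at $s=w^*$. If $\pi=\pi^*$, we take $s=\pi^*$.

Choose $y$ and $y'$ as in \eqref{eq:copies}, or $y=y'=x^*$ if $\beta\in\{0,1\}$. Mix the law of Lemma~\ref{lem:efficient} for $y$ and the law of Lemma~\ref{lem:zero} for $y'$ with weights $\beta$ and $1-\beta$. The mixture has first marginal $x^*$, achieves $(u,\pi)$, and splits only $A\cup Z$. Its conditional laws given the price are convex combinations of those of the two components. So it suffices to check that the latter are $Z$-adapted.

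This is automatic except when $Z=P$ and the price is $\pl$ in the first component or $\ph$ in the second, with positive probability. In the first component, $D(\pl)x^{\pl}\sim x^*|_{[\pl,\infty)}$, so $x^{\pl}\in L$ in both Case~1 and Case~2. In the second component, $x^{\ph}$ is carried by $(0,\ph]$, so it lies outside $L$ in Case~1. In Case~2, no valuation exceeds $\ph$, so the second component uses only this price. Then $x^{\ph}=y'$, which lies outside $L$ because $D_{y'}(\pl)=D(\pl)$. \qed

\subsection{Proof of Proposition \ref{prop:finite}}
A \emph{decomposition} is a finite list of pieces $(y_j,p_j)$ with $y_j\neq0$, $\sum_jy_j=x^*$, and $p_j\in P(y_j)$. It is \emph{$Z$-adapted} if each $y_j$ is $Z$-adapted to $p_j$. We mix decompositions by scaling them and then merging pieces with the same price. This shows that the pairs generated by $Z$-adapted decompositions form a convex set.

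\begin{lem}\label{lem:base}
In Cases~1 and~2, every pair $(u,\pi^*)$ with $0<u<w^*-\pi^*$ is generated by a $P$-adapted decomposition.
\end{lem}
\begin{proof}
By convexity, it suffices to approach both endpoints of $B$. We first do so with decompositions in which only the pieces priced in $P$ are required to be $P$-adapted. Fix a small $\varepsilon>0$.

\medskip\noindent\textbf{(High consumer surplus)}
Choose $0=c_0<c_1<\dots<c_m<\pl$ with $c_kD(c_{k-1})<\pi^*$ for all $k$, $c_1\leq\varepsilon$, and $x^*([c_m,\pl))\leq\varepsilon$. Define $I_k$ and $h$ as before, with $r=\pi^*$. On each $I_k$,
\[
0<(\log h)'(v)\leq\frac{\pi^*}{v(\pi^*-R(v))},
\]
and the right side is bounded on $[c_1,c_m]$. After refining the grid, we may thus assume that $h$ varies by a factor of at most $1+\varepsilon$ on each $I_k$ with $k\geq2$.

Let $\eta_k\triangleq\max_{q\in I_k}h(q)\,x^*([q,c_k))$, which is less than one by \eqref{eq:hbound}. If $\eta_k>0$, let $p_k$ be the largest maximizer. These exist because the maximand is upper semicontinuous and tends to zero at the excluded endpoints of $I_k$. Put $g_1=1$, $g_{k+1}=(1-\eta_k)g_k$, and
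\[
y_k\triangleq g_k\big(x^*|_{I_k}+\eta_k\,x^*|_{[c_k,\infty)}\big)\quad(k\leq m),\qquad
y_{m+1}\triangleq g_{m+1}\,x^*|_{[c_m,\infty)}.
\]
These measures sum to $x^*$, and we discard those that vanish. By \eqref{eq:h}, $R_{y_k}\leq g_k\eta_k\pi^*$ on $I_k$, with equality exactly at the maximizers. On $[c_k,\infty)$ we have $R_{y_k}=g_k\eta_kR$. Hence
\[
P(y_k)\cap[p_k,\infty)=\{p_k\}\cup P.
\]
For small $\varepsilon$, the piece $y_{m+1}$ is $P$-adapted to $p_{m+1}\triangleq\pl$; in Case~2 this uses $D(c_m)<1$. Since $\pl$ is optimal in every piece, producer surplus is $\pi^*$.

For $2\leq k\leq m$, comparing $p_k$ with $c_{k-1}$ gives $x^*([p_k,c_k))\geq x^*(I_k)/(1+\varepsilon)$. So the consumers who do not buy have total valuation at most $\varepsilon+2\varepsilon\pl$, and $u\geq w^*-\pi^*-\varepsilon(1+2\pl)$.

\medskip\noindent\textbf{(Low consumer surplus)}
Choose $\ph=d_0<\dots<d_m<d_{m+1}=\infty$ with $d_j\leq(1+\varepsilon)d_{j-1}$ for $1\leq j\leq m$ and $\int_{[d_m,\infty)}v\,dx^*\leq\varepsilon$. In Case~1, require also $d_1\leq q_0$. Let $e$ be the top portion of $x^*$ of mass $\tau$. Put $e_j\triangleq e|_{[d_j,d_{j+1})}$ and $H_j\triangleq\max R_{e_j}/\pi^*$.

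Adding a measure raises maximal revenue by at most its first moment, so $\sum_jH_j$ is continuous in $\tau$. It is zero at $\tau=0$ and at least one at $\tau=D(\ph)$. Fix $\tau\leq D(\ph)$ with $\sum_jH_j=1$, and discard the indices with $e_j=0$. For some $t\geq\ph$, the measure $e$ is carried by $[t,\infty)$ and $n\triangleq x^*-e$ by $(0,t]$.

Apply Lemma~\ref{lem:fill} with $\ell_j\triangleq|e_j|/H_j$, and set $y_j\triangleq e_j+H_jn_j$. These measures sum to $x^*$, and
\[
R_{y_j}=R_{e_j}\ \text{ on }(t,\infty),\qquad
R_{e_j}\leq R_{y_j}\leq\max\{R_{e_j},\ H_jR\}\ \text{ on }(0,t].
\]
So $p_j\triangleq\max P(e_j)\geq t$ is the largest optimal price of $y_j$, and it earns $H_j\pi^*$. Producer surplus is $\pi^*$, and hence $P\subset P(y_j)$ by Lemma~\ref{lem:tie}. Only consumers in $e$ can have positive surplus, and $p_j\geq d_j$. Therefore $u\leq\varepsilon(w^*+1)$.

If $p_j=\ph$, the displayed bounds give $P(y_j)=P$. Such a piece has no mass in $[q_0,\infty)$ in Case~1, and it equals $x^*$ in Case~2. In both cases it is $P$-adapted to $\ph$.

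\medskip\noindent\textbf{(Removing extra ties)}
Let $\Gamma$ be either decomposition above. For each piece $(y,p)$ of $\Gamma$ with $p\notin P$, let $\tilde y$ be the multiple of $y$ with maximal revenue $\pi^*$. If $p\in I_k$ is below $\pl$, put $\hat y\triangleq\tilde y|_{[p,\infty)}$. If $p>\ph$, define $\hat y$ by
\[
D_{\hat y}=\max\{\pi^*/p,\ D\}\ \text{ on }(0,p],\qquad D_{\hat y}=D_{\tilde y}\ \text{ on }[p,\infty).
\]
In both situations $\hat y$ is at most a multiple of $x^*$, and $P(\hat y)=\{p\}\cup P$.

Moreover, $R_{\hat y}=R$ outside an exceptional set on which $\sup R<\pi^*$. In the first situation this set is $(0,c_k)$. In the second it is $\{q:D(q)<\pi^*/p\}$. There the bound follows from $R(q)\leq\pi^*q/p$ for $q\leq(\ph+p)/2$, and from upper semicontinuity for larger $q$.

Let $J$ be the number of these pieces. For small $\delta>0$, the remainder $x^*-\delta\sum\hat y$ is a nonnegative measure. Its revenue is $(1-J\delta)R$ outside the exceptional sets and at most $R$ on them. So for small $\delta$ its set of optimal prices is $P$. Price it by $\phi^*$. Together with the pieces $(\delta\hat y,p)$, it forms a $P$-adapted decomposition $\Gamma'$.

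Mix $\Gamma$ with an arbitrarily small positive weight of $\Gamma'$. Merging intersects the sets of optimal prices, so each merged piece with price $p\notin P$ has optimal prices exactly $\{p\}\cup P$. The pieces priced in $P$ were already $P$-adapted. Hence the mixture is $P$-adapted.
\end{proof}

\begin{lem}\label{lem:interior}
Every interior point of $T$ is generated by an $\emptyset$-adapted decomposition.
\end{lem}
\begin{proof}
A convex subset of the plane whose closure contains $T$ contains the interior of $T$. So it suffices to approach the three vertices.

Each vertex is approached by decompositions in which every piece is charged its smallest or its largest optimal price. For the endpoints of $B$, use Lemma~\ref{lem:base} in Cases~1 and~2, and uniform prices in Case~3. For $(0,w^*)$, cut $x^*$ into its restrictions to $(0,\varepsilon)$, to finitely many intervals whose endpoints have ratio at most $1+\varepsilon$, and to a tail with first moment at most $\varepsilon$. Any optimal prices then give $\pi\geq(w^*-2\varepsilon)/(1+\varepsilon)$.

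It remains to remove ties. Consider a piece $y$ with $a\triangleq\min P(y)<b\triangleq\max P(y)$. Put
\[
y''\triangleq y|_{[b,\infty)}+(a/b)\,y|_{(0,a)},\qquad y'\triangleq y-y''.
\]
The revenue $R_{y''}(q)$ equals $(a/b)R_y(q)$ on $(0,a]$, $(q/b)\max R_y$ on $[a,b]$, and $R_y(q)$ on $[b,\infty)$. Hence $P(y'')=\{b\}$ and $P(y')=\{a\}$. If $y$ is priced at $a$, replace it by the pieces $((1-\delta)y+\delta y',\,a)$ and $(\delta y'',\,b)$. If it is priced at $b$, proceed symmetrically. All optimal prices are now unique, and the change in $(u,\pi)$ tends to zero with $\delta$.
\end{proof}

The last lemma is a form of the laminar partitions of Candogan and Strack (2023). We include a short proof.

\begin{lem}\label{lem:window}
Let $\nu=\nu_1+\dots+\nu_J$ be a sum of finite atomless measures on a bounded interval. The interval can be partitioned into sets $E_j$, each a finite union of intervals, such that $\nu|_{E_j}$ and $\nu_j$ have the same mass and first moment.
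\end{lem}
\begin{proof}
We use induction on $J$, the case $J=1$ being trivial. Slide an interval $W$ of $\nu$-mass $|\nu_1|$ from the bottom to the top. By continuity, at some position $\nu|_W$ has the same first moment as $\nu_1$. Let $\alpha_-$ and $\alpha_+$ be the parts of $\nu_1$ below and above $W$. Their sum has the same mass and first moment as $\sum_{j\geq2}\nu_j|_W$. So either both vanish, or both are nonzero with means on opposite sides of $W$.

In the latter case, for each $j\geq2$ there are unique $a_j,b_j\geq0$ such that $a_j\alpha_-+b_j\alpha_+$ has the mass and first moment of $\nu_j|_W$. By linearity and uniqueness, $\sum_{j\geq2}a_j=\sum_{j\geq2}b_j=1$. Replace $\nu_j$ by $\nu_j|_{W^c}+a_j\alpha_-+b_j\alpha_+$.

In either case, the measures with $j\geq2$ now sum to $\nu|_{W^c}$. Apply the induction hypothesis to them, remove $W$ from the resulting sets, and put $E_1=W$.
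\end{proof}

We now prove the proposition. The base in Case~3 is covered by Lemma~\ref{lem:two}; there $\ph$ is an atom, so the assertion about supports does not apply. In all other situations, Lemma~\ref{lem:base} or Lemma~\ref{lem:interior} gives a $Z$-adapted decomposition $(y_j,p_j)$ with distinct prices that generates $(u,\pi)$.

Let $Z'$ consist of $Z$, the prices $p_j$, and, in Case~1, the point $q_0$. Apply Lemma~\ref{lem:cells} to $Z'$ and the measures $y_j$, with $r_j=\max R_{y_j}$. In each resulting cell, apply Lemma~\ref{lem:window} to the atomless parts $\nu_j$ of the $y_j$, and replace $\nu_j$ by $\nu|_{E_j}$.

Each piece keeps its restriction to $Z'$, and its mass and first moment on every cell. Its demand on $Z'$ is therefore unchanged, and every price inside a cell still earns less than $r_j$. So the new decomposition is $Z$-adapted and generates the same pair. It defines a finite direct segmentation under $\phi^*$. It splits only $A\cup Z$, since each of the finitely many points of $Z'\setminus Z$ is an atom or has mass zero.

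Finally, suppose that $x^*(A\cup Z)=0$. A point in the interior of an interval assigned to one piece lies in the support of no other piece. The remaining points lie in $Z'$ or among the countably many endpoints of these intervals, so they form a null set. \qed

\subsection{Proofs of Theorems \ref{thm:direct} and \ref{thm:partition}}
Every pair in $U$ is achieved by the segmentation with the single segment $x^*$, which is partitional.

For Theorem~\ref{thm:direct}, Proposition~\ref{prop:construct} supplies $T\setminus B$, and also $B\setminus U$ when $x^*(P)<1$. Suppose that $x^*(P)=1$. By part~1 of Proposition~\ref{prop:obstruct}, a direct segmentation with $\pi=\pi^*$ charges one price, so its pair lies in $U$. Moreover, $p\mapsto\int(v-p)^+dx^*$ is then a continuous, strictly decreasing map from $[\pl,\ph]$ onto $[0,w^*-\pi^*]$. Hence $U=B$ if and only if $P=[\pl,\ph]$.

For Theorem~\ref{thm:partition}, we have $A=\emptyset$. Proposition~\ref{prop:construct} gives partitional segmentations for $T\setminus B$, and also for $B\setminus U$ when $x^*(P)=0$. If $x^*(P)>0$, part~2 of Proposition~\ref{prop:obstruct} excludes $B\setminus U$. This set contains $(0,\pi^*)$, because in an atomless market every optimal uniform price leaves positive consumer surplus. \qed

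\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Ali, S.~N., Kleiner, A., \& Zhang, K. (2026). From design to disclosure. arXiv:2411.03608, version dated November 18, 2026.
\item Bergemann, D., Brooks, B., \& Morris, S. (2015). The limits of price discrimination. \emph{American Economic Review}, 105(3), 921--957.
\item Candogan, O., \& Strack, P. (2023). Optimal disclosure of information to privately informed agents. \emph{Theoretical Economics}, 18(3), 1225--1269.
\item Dvoretzky, A., Wald, A., \& Wolfowitz, J. (1951). Relations among certain ranges of vector measures. \emph{Pacific Journal of Mathematics}, 1, 59--74.
\item Kuwahara, K. (2026). A note on `The limits of price discrimination' by Bergemann, Brooks, and Morris. arXiv:2601.07452.
\item Lyapunov, A.~A. (1940). Sur les fonctions-vecteurs compl\`etement additives. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 4, 465--478.
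\end{list}

\end{document}
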